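# Threshold and Worst-Case Relaxation Rate for Knapsack Markov Chains with Several Signed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the random walk on $\{0,1\}^N$ restricted by $d$ linear constraints with weights of arbitrary signs. Each constraint is assumed to hold on some Hamming ball of radius $\varepsilon N$, with $\varepsilon>1/2$ fixed. For $d=1$, Mathieu proved a log-Sobolev inequality with constant $O(N)$. We show that his result extends to $d$ constraints if and only if $\varepsilon>1-1/d$. For $1/2<\varepsilon<1-1/d$, the balls being allowed different centres, the largest possible relaxation time of the giant component is $\exp((2h(\kappa)+o(1))N)$. Here $h$ is the binary entropy and $\kappa=(d(1-\varepsilon)-1)/(d-2)$. In particular, for any $c<4$ and $\varepsilon$ close enough to $1/2$, a third constraint can raise this time from $O(N)$ to more than $c^N$.

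KEYWORDS: knapsack problem, log-Sobolev inequalities, spectral gap, slow mixing, isoperimetry

AMS SUBJECT CLASSIFICATION: 60J10, 60J27

## 1. Introduction

The random walk on the discrete cube keeps its functional inequalities when a small cap is cut off by a hyperplane. In this paper we ask how many caps can be cut off, in arbitrary directions, before this stops being true, and how slow the walk can then become. The caps will always be an exponentially small part of the cube.

Let $\mathcal S=\{0,1\}^N$. We write $x\sim y$ when $x$ and $y$ differ in one coordinate, $|x|=\sum_i x_i$, $x(I)=\sum_{i\in I}x_i$, and $[[a,b]]=[a,b]\cap\mathbf Z$. A connected set $\Gamma\subset\mathcal S$ carries the generator

$$\mathcal Lf(x)=\frac1N\sum_{y\in\Gamma,\ y\sim x}\big(f(y)-f(x)\big),$$

which is reversible for the uniform probability $\eta$ on $\Gamma$. Let $\lambda$ be its spectral gap. Let $\alpha$ be the smallest constant such that, for all $f$,

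$$\mathrm{Ent}(f^2):=\eta(f^2\log f^2)-\eta(f^2)\log\eta(f^2)\le\alpha\,\eta(-\mathcal Lf\cdot f).$$

The mixing time $T$ is the first $t$ such that $|e^{t\mathcal L}f(x)-\eta(f)|\le\frac12\eta(f^2)^{1/2}$ for all $x$ and $f$.

By a *constraint* we mean a nonempty set $H=\{x\in\mathcal S:\sum_i a_ix_i\le a_0\}$, where the $a_i$ are real numbers of any sign. We study the sets

$$\Gamma=H_1\cap\dots\cap H_d,$$

which arise when packing and covering conditions are imposed together. Two constraints can express an equation, so some assumption is needed. Fix $\varepsilon\in\,]1/2,1[$ and consider the following two.

(A) $\Gamma$ contains $\{x:|x|\le\varepsilon N\}$.

(B) Each $H_j$ contains a Hamming ball of radius $\lfloor\varepsilon N\rfloor$, whose centre may depend on $j$.

Clearly (A) implies (B). Assumption (B) says that each constraint satisfies (A) after a reflection of the cube.

Mathieu [11] proved that, for one constraint with positive weights, (A) gives $\alpha=O(N)$, $1/\lambda=O(N)$ and $T=O(N\log N)$. He raised the question for other connected sets, and observed that his proof covers the decreasing sets that satisfy (A).

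The later estimates that we know of also rely on monotonicity. Morris and Sinclair [12] proved polynomial mixing for any fixed number of constraints with nonnegative weights. For monotone sets of fixed positive density, Ding and Mossel [5] bounded the conductance, Fei and Ferreira Pinto [6] obtained $1/\lambda=O(N)$ (see also [3]), and Chen [4] obtained mixing in total variation in time $O(N\log N)$. Oliveira Santos, Tripathi and Youssef [13] showed that $\alpha$ is of order $N$ for a typical monotone set, while a point of small degree can make it of order $N^2$ for a dense one.

Signed constraints have been studied in combinatorial reconfiguration. Cardinal, Demaine, Eppstein, Hearn and Winslow [2] proved that, for some constant $d$, deciding whether two points are connected in $\Gamma$ is PSPACE-complete. Kimura and Suzuki [10] built exponentially long paths with $O(N^2)$ inequalities. These constructions are not subject to (A) or (B). We take from this literature the idea of encoding a computation by moves of tokens. The difficulty here is to do so with as few as three constraints, under (B), and without loss in the exponent.

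### Statement of the main results

Under (B), for $d$ fixed and $N$ large, one connected component $\Gamma^*$ of $\Gamma$ contains all but an exponentially small fraction of $\mathcal S$ (see Section 2). We call it the giant component. Let $h(p)=-p\log p-(1-p)\log(1-p)$.

**Theorem 1.1 (worst relaxation time).** *Fix $d\ge3$ and $1/2<\varepsilon<1-1/d$. Let $\tau_N$ be the largest value of $1/\lambda(\Gamma^*)$ over all families of $d$ constraints that satisfy (B). Then*

$$\lim_{N\to\infty}\frac1N\log\tau_N=2h(\kappa),\qquad\kappa=\frac{d(1-\varepsilon)-1}{d-2}.\tag{1.1}$$

The other side of the threshold is described by the *notch* of a constraint $H$, a term from [1]. It is the least $r$ such that $H$ meets every $r$-dimensional face of $\mathcal S$. Let $r_j$ be the notch of $H_j$. We shall see that (B) means $r_j\le\lceil(1-\varepsilon)N\rceil$ for all $j$. Put

$$m=N-(r_1+\dots+r_d),$$

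and let $\delta$ be the minimum degree of the graph $\Gamma$.

**Theorem 1.2 (log-Sobolev inequality).** *Fix $\varepsilon\in\,]1/2,1[$ and let $N$ be large enough in terms of $\varepsilon$. Consider any number of constraints that satisfy (B) and $m\ge1$. Then $\Gamma$ is connected, $\delta\ge m$, and*

$$\frac1\lambda\asymp N,\qquad\alpha\asymp\frac{N^2}{\delta},\qquad T\asymp N\log N+\frac{N^2}{\delta}.\tag{1.2}$$

*The constants implied by $\asymp$ depend only on $\varepsilon$.*

**Proposition 1.3.** (i) *Any positive integers $r_1,\dots,r_d$ with sum at most $N$ are the notches of a family of constraints such that $\delta=m$ and $\Gamma\supset\{x:|x|<N-\max_jr_j\}$.*

(ii) *Let $1/2<\varepsilon<1-1/d$ and let $N$ be large. There are $d$ constraints, with integer weights of absolute value at most $N^2$, such that $\Gamma$ is connected, satisfies (A), and has*

$$\lambda\le16\cdot2^{-(d(1-\varepsilon)-1)N/(d-1)}.$$

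These statements have the following consequences.

(a) *The threshold.* Fix $d$ and $\varepsilon>1/2$. Under either (A) or (B), the bound $\alpha=O(N)$ holds for all connected $\Gamma$ if and only if $\varepsilon>1-1/d$. Above this value $m$ is of order $N$, and below it Proposition 1.3 (ii) applies. At $\varepsilon=1-1/d$, take $r_j=\lceil N/d\rceil-1$ in Proposition 1.3 (i). Then (A) holds and $1\le\delta=m\le d$, so $\alpha$ is of order $N^2$.

(b) *Two constraints against three.* For $d=2$, Mathieu's bounds hold for every $\varepsilon>1/2$. For $d=3$, the rate in (1.1) tends to $\log4$ as $\varepsilon\downarrow1/2$. No connected subset of the cube has a larger rate, by Cheeger's inequality.

(c) *The critical window.* For the worst family with given notches satisfying (B), the three estimates of [11] fail at different places. One has $\alpha=O(N)$ exactly when $N/m$ is bounded, and $T=O(N\log N)$ exactly when $N/m=O(\log N)$. The gap stays of order $1/N$ down to $m=1$. At $m=0$ there may be an isolated point.

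Theorem 1.1 concerns the giant component under (B), and we do not claim that the extremal sets $\Gamma$ are connected. Under (A) we determine the threshold, but only bound the exponential rate, from below by Proposition 1.3 (ii) and from above by (1.1).

The proofs of Theorem 1.2 and of the upper bound in (1.1) use only that each $H_j$ is the image of a decreasing set by a reflection. Linear constraints are therefore already extremal in this larger class.

## 2. Isoperimetric estimates

From now on $\rho=1-\varepsilon$. In this section we assume (B) and $d\le N$, and we take $N$ large in terms of $\varepsilon$. The letter $C_\varepsilon$ denotes various constants that depend only on $\varepsilon$.

Let $H$ be a constraint with notch $r$. Choose a point $c\in\mathcal S$ that maximizes its linear form, and call it the *apex*. Let $k(x)$ be the Hamming distance from $x$ to $c$. A step away from $c$ never leaves $H$. In particular, $H$ is connected.

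If $x\notin H$, the face spanned by $x$ and $c$ misses $H$, so $k(x)<r$. Thus $H$ contains $\{k\ge r\}$, which is a ball of radius $N-r$. Conversely, a ball of radius $N-r'$ meets every $r'$-dimensional face. Hence $r$ is the least integer with $\{k\ge r\}\subset H$, and (B) means $r_j\le\lceil\rho N\rceil$.

For $x\in H$, let $b(x)$ be the number of neighbours of $x$ outside $H$. They are all closer to $c$ than $x$ is, and so

$$b(x)\le k(x),\qquad b(x)=0\ \text{ if }k(x)>r.\tag{2.1}$$

We write $c^j,k_j,b_j$ for these objects when $H=H_j$. The degree of a point in $\Gamma$ satisfies

$$\deg(x)\ge N-\sum_jb_j(x)\ge m.\tag{2.2}$$

Let $e(S)$ be the number of edges inside a set $S$. For $S\subset\Gamma$, let $\partial S$ be the number of edges between $S$ and $\Gamma\setminus S$. The edge-isoperimetric inequality [9] states that

$$2e(S)\le\sharp S\,\log_2\sharp S.\tag{2.3}$$

For a function on $\Gamma$, put $\|f\|^2=\sum_xf(x)^2$ and $D(f)=\sum(f(x)-f(y))^2$, the last sum being over the edges of $\Gamma$. Then $\eta(-\mathcal Lf\cdot f)=D(f)/(N\sharp\Gamma)$.

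We use Cheeger's inequality in two forms. Let $f\ge0$, and suppose that $\partial S\ge\gamma\sum_{x\in S}\deg(x)$ for all subsets $S$ of its support. Then

$$D(f)\ge\frac{\gamma^2}2\sum_x\deg(x)f(x)^2.\tag{2.4}$$

Indeed, integrating over the level sets of $f^2$ gives $\gamma\sum\deg\cdot f^2\le\sum|f(x)^2-f(y)^2|$, and the right side is at most $D(f)^{1/2}(2\sum\deg\cdot f^2)^{1/2}$. The second form is the usual one (see [15]). If $\partial S\ge\gamma\,\sharp S$ for all sets $S$ with at most half of the points of a connected set, then that set has

$$\lambda\ge\gamma^2/(2N^2).\tag{2.5}$$

Fix $\beta=\beta(\varepsilon)<1$ larger than both $2\rho$ and $h(\rho)/\log2$, and put $M=\lfloor2^{\beta N}\rfloor$. Each constraint excludes at most $e^{h(\rho)N}$ points, so

$$N\,\sharp(\mathcal S\setminus\Gamma)\le M/4.\tag{2.6}$$

By (2.3) and (2.6), every $S\subset\Gamma$ with $M<\sharp S\le2^{N-1}$ satisfies

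$$\partial S\ge N\sharp S-2e(S)-M/4\ge\sharp S/2.\tag{2.7}$$

So no union of components has its size in $]M,2^{N-1}]$. Since $2M\le2^{N-1}$, one component $\Gamma^*$ must have more than $2^{N-1}$ points, and the others have at most $M$ points in total. Therefore

$$\sharp(\mathcal S\setminus\Gamma^*)\le2M.\tag{2.8}$$

For small sets, we first prove an inequality for one constraint, in a form that can be summed over $j$. Put $\beta'=(1+\beta)/2$.

**Lemma 2.1.** *Let $H$ have notch $r\in[[1,\lceil\rho N\rceil]]$. If $S\subset H$ and $\sharp S\le M$, then*

$$2e(S)\le\beta'N\sum_{x\in S}\Big(1-\frac{b(x)}r\Big).\tag{2.9}$$

*Proof.* Let $R=\lfloor\beta N/2\rfloor$ and $S'=\{x\in S:k(x)>r\}$. For $n\in[[r,R-1]]$, every edge of $S$ between the levels $k=n$ and $k=n+1$ has an endpoint in $S'$. We can therefore choose $n$ so that there are at most $N\sharp S'/(R-r)$ such edges.

Assign each edge of $S\cap\{k\le n\}$ to its endpoint farther from the apex. A point $x$ receives at most $k(x)-b(x)$ edges. This is at most $r-b(x)$ if $x\notin S'$, and at most $\beta N/2$ otherwise. By (2.3), the set $S\cap\{k>n\}$ has at most $\beta N/2$ edges per point. Altogether,

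$$e(S)\le r\sum_{x\in S\setminus S'}\Big(1-\frac{b(x)}r\Big)+\Big(\frac{\beta N}2+\frac N{R-r}\Big)\sharp S'.$$

Since $\beta>2\rho$, we have $r\le\beta N/2$ and $N/(R-r)\le C_\varepsilon$. As $b$ vanishes on $S'$, (2.9) follows. □

**Lemma 2.2.** *Assume $m\ge0$. If $S\subset\Gamma$ and $\sharp S\le M$, then*

$$\partial S\ge(1-\beta')\sum_{x\in S}\deg(x).$$

*Proof.* For each $j$ with $r_j\ge1$, multiply (2.9) by $r_j/N$. Multiply the inequality $2e(S)\le\beta'N\sharp S$, which follows from (2.3), by $m/N$. These weights add up to one. Summing and using (2.2), we get

$$2e(S)\le\beta'\sum_{x\in S}\Big(N-\sum_jb_j(x)\Big)\le\beta'\sum_{x\in S}\deg(x).$$

It remains to note that $\partial S=\sum_{x\in S}\deg(x)-2e(S)$. □

## 3. Truncation and log-Sobolev inequality

We split a function into a top part, which is controlled by Lemma 2.2, and a bottom part, which hardly feels the constraints. As in [11], we obtain a defective log-Sobolev inequality and tighten it with the spectral gap.

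*Proof of Theorem 1.2.* Constraints of notch $0$ can be discarded, so $d\le N$ and Section 2 applies. By (2.2), $\delta\ge m\ge1$.

Let $f\ge0$ be defined on $\Gamma$, and let $t$ be its $M$th largest value, counted with multiplicity. Put $f_1=(f-t)_+$ and $f_2=\min(f,t)$. Both satisfy $D(f_i)\le D(f)$. The support of $f_1$ has fewer than $M$ points, so Lemma 2.2 and (2.4) give

$$\delta\|f_1\|^2\le C_\varepsilon D(f).\tag{3.1}$$

Let $D^0$ be the analogue of $D$ for the whole cube. Gross's inequality [8] reads $\sum g^2\log(2^Ng^2/\|g\|^2)\le D^0(g)$. Apply it to $f_2$, extended by zero. By (2.6), the edges that leave $\Gamma$ contribute at most $Mt^2/4\le\|f_2\|^2/4$. Hence

$$\sum f_2^2\log\frac{2^Nf_2^2}{\|f_2\|^2}\le D(f)+\frac14\|f_2\|^2.\tag{3.2}$$

*Spectral gap.* Suppose that the support of $f$ has measure at most $v\le1/2$. By Jensen's inequality, the left side of (3.2) is at least $\log(1/v)\|f_2\|^2$. Together with (3.1), this gives

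$$\|f\|^2\le C_\varepsilon\Big(\frac1\delta+\frac1{\log(1/v)}\Big)D(f).\tag{3.3}$$

Given any function, subtract a median and apply (3.3) to the positive and negative parts. We find that $\Gamma$ is connected and $1/\lambda\le C_\varepsilon N$.

*Log-Sobolev constant.* Let $f\ge0$ with $\eta(f^2)=1$, and extend it by zero. The function $\psi=\log(1+f^2)$ satisfies $0\le\psi\le N$ and $2^{-N}\sum_{\mathcal S}e^\psi\le2$. The variational formula for entropy and (3.2) give

$$\sum f_2^2\psi\le D(f)+(1/4+\log2)\|f_2\|^2.$$

Therefore

$$\sum f^2\log f^2\le2N\|f_1\|^2+2\sum f_2^2\psi\le C_\varepsilon\frac N\delta D(f)+2\|f\|^2.$$

By homogeneity, every $f\geq 0$ satisfies

$$\mathrm{Ent}(f^2)\le C_\varepsilon\frac{N^2}\delta\,\eta(-\mathcal Lf\cdot f)+2\eta(f^2).\tag{3.4}$$

Rothaus' inequality [14] states that $\mathrm{Ent}(f^2)\le\mathrm{Ent}((f-\eta(f))^2)+2\,\mathrm{Var}(f)$. Applying (3.4) to $|f-\eta(f)|$, we obtain $\alpha\le C_\varepsilon N^2/\delta+4/\lambda\le C_\varepsilon N^2/\delta$.

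*Mixing time.* Let $\Lambda(v)$ be the infimum of $\eta(-\mathcal Lf\cdot f)/\mathrm{Var}(f)$ over nonconstant $f\ge0$ whose support has measure at most $v$. The spectral profile bound [7, Theorem 1.1] gives

$$T\le\int_{4/\sharp\Gamma}^8\frac{2\,dv}{v\Lambda(v)}.$$

Use (3.3) for $v\le1/2$, and $\Lambda(v)\ge\lambda$ otherwise. The result is $T\le C_\varepsilon(N\log N+N^2/\delta)$.

*Lower bounds.* Let $x$ have degree $\delta$. Its indicator function shows, as in [13], that $\alpha\ge(N/\delta)\log\sharp\Gamma$. The chain stays at $x$ until time $T$ with probability $e^{-\delta T/N}$. So the same function gives $e^{-\delta T/N}\le2(\sharp\Gamma)^{-1/2}$, whence $T\ge N^2/(C_\varepsilon\delta)$.

Next let $g(x)=\sum_iw_i(2x_i-1)$ with $\sum w_i^2=1$. Then $D(g)\le2^{N+1}$. Since $g^2\le N$, (2.6) gives $\|g\|^2\ge2^N-M/4\ge\frac23\,2^N$. By the min-max principle, $-\mathcal L$ has at least $N-1$ nonzero eigenvalues that are at most $3/N$. In particular $\lambda\le3/N$.

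Finally, the sum of $e^{-2\mu T}$ over the nonzero eigenvalues $\mu$ is the average, over starting points, of the squared $L_2$ distance to equilibrium at time $T$. It is therefore at most $1/4$. Hence $(N-1)e^{-6T/N}\le1/4$, which completes the proof of (1.2). □

*Proof of Proposition 1.3.* We use the variables $y_i=1-x_i$.

(i) Take disjoint sets $I_j$ of sizes $r_j$, and impose $y(I_j)\le N\sum_{i\notin I_j}y_i$. This constraint excludes exactly the nonzero $y$ supported in $I_j$. Its apex is the indicator of $I_j$, and its notch is $r_j$. The point $y=0$ has degree $m$, so $\delta=m$ by (2.2).

(ii) Take a set $F$ of $n=\lfloor(d\rho-1)N/(d-1)\rfloor-2$ coordinates. Split the others as evenly as possible into $I_1,\dots,I_d$, and impose

$$n\,y(I_j)\le y(F)+N^2\sum_{l\ne j}y(I_l),\qquad j\in[[1,d]].$$

An excluded point is supported in some $F\cup I_j$. It therefore has $|y|\le n+(N-n)/d+1<\rho N$, and (A) holds.

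The set $\Gamma$ consists of three parts:

- the face $S$ of points supported in $F$;
- the points with $y(F)=n$ and $|y|=n+1$;
- the points whose support meets at least two of the $I_j$.

The first and third parts are connected, and every point of the second is adjacent to both. So $\Gamma$ is connected. Since $\partial S\le N$ and $\sharp S=2^n\le\sharp\Gamma/2$, the indicator of $S$ gives $\lambda\le2^{1-n}$. □

## 4. Drift and the size of traps

In the rest of the paper, $d$ and $\varepsilon$ are as in Theorem 1.1, and $N$ is large in terms of all fixed parameters. This section proves the upper bound in (1.1). Outside a set of about $e^{h(\kappa)N}$ points, the walk drifts away from all nearby apexes at once. No bottleneck can enclose much more than this set.

Fix $\gamma>0$ such that $\rho'=\rho+3\gamma<1/2$, and put $\kappa_\gamma=(d\rho'-1)/(d-2)<1/2$. For a nonempty $J\subset[[1,d]]$, let $U_J$ be the set of coordinates on which the apexes $c^j$, $j\in J$, all agree. Let $V_J(x)$ be the number of coordinates in $U_J$ where $x$ differs from them. Define

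$$W_J=\Big\{x\in\mathcal S:\ k_j(x)\le(\rho+2\gamma)N\text{ for all }j\in J,\quad V_J(x)\ge\tfrac12\sharp U_J-\gamma N\Big\},$$

and let $W$ be the union of the $W_J$.

**Lemma 4.1.** *We have $\sharp W\le2^de^{h(\kappa_\gamma)N}$.*

*Proof.* Let $q=\sharp J$. If $J=\{j\}$, then $\sharp U_J=N$ and $V_J=k_j$, so $W_J$ is empty. Assume that $q\ge2$ and $W_J\ne\emptyset$. Let $X$ be uniform on $W_J$, and put $p_i=\min(\mathsf P[X_i=0],\mathsf P[X_i=1])$. We estimate the contribution of each coordinate to $\mathsf E\sum_{j\in J}k_j(X)$.

If $i\notin U_J$, two of the apexes disagree at $i$, and together they contribute $1$. Each of the other $q-2$ contributes at least $p_i$. The coordinates of $U_J$ contribute $q\,\mathsf EV_J(X)\ge\frac q2\sharp U_J-q\gamma N$ in total, and $q/2\ge1+(q-2)p_i$ for each $i$. Thus

$$N+(q-2)\sum_ip_i\le q\rho'N.$$

This is impossible for $q=2$. For $q\ge3$ it gives

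$$\frac1N\sum_ip_i\le\rho'-\frac{1-2\rho'}{q-2}\le\kappa_\gamma.$$

By subadditivity of entropy and concavity of $h$, we get $\log\sharp W_J\le\sum_ih(p_i)\le Nh(\kappa_\gamma)$. □

**Lemma 4.2.** *If $S\subset\Gamma\setminus W$ and $\sharp S\le2^{N-1}$, then $\partial S\ge\sharp S/2$.*

*Proof.* By (2.7) we may assume $\sharp S\le M$. We localize with a partition of unity. Let $\chi_j$ be equal to $1$ where $k_j\le(\rho+\gamma)N$, equal to $0$ where $k_j\ge(\rho+2\gamma)N$, and affine in $k_j$ in between. For $J\subset[[1,d]]$, put

$$f_J=\mathbf 1_S\prod_{j\in J}\chi_j\prod_{j\notin J}(1-\chi_j).$$

These functions add up to $\mathbf 1_S$. If $f_J(x)>0$, then $b_j(x)=0$ for all $j\notin J$, by (2.1). Write $D_1(f)$ for the sum of $|f(x)-f(y)|$ over the edges of $\Gamma$.

Let $J\ne\emptyset$ and $f_J(x)>0$. The $\sharp U_J-V_J(x)$ flips that increase $V_J$ lead away from every $c^j$, $j\in J$, so they all stay in $\Gamma$. At most $V_J(x)$ flips decrease $V_J$. Since $x\notin W_J$,

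$$\sum_{y\in\Gamma,\ y\sim x}\big(V_J(y)-V_J(x)\big)\ge\sharp U_J-2V_J(x)\ge2\gamma N.$$

Multiply by $f_J(x)$ and sum by parts. As $V_J$ changes by at most one along an edge, we get $D_1(f_J)\ge2\gamma N\sum_xf_J(x)$.

All points in the support of $f_\emptyset$ have degree $N$. Applying (2.3) to its level sets gives $D_1(f_\emptyset)\ge(1-\beta)N\sum_xf_\emptyset(x)$.

An edge from $S$ to $\Gamma\setminus S$ contributes $1$ to $\sum_JD_1(f_J)$. An edge $xy$ inside $S$ contributes at most $2\sum_j|\chi_j(x)-\chi_j(y)|\le2d/(\gamma N)$. Therefore

$$\min(2\gamma,1-\beta)\,N\,\sharp S\le\sum_JD_1(f_J)\le\partial S+\frac d\gamma\,\sharp S,$$

which proves the lemma for large $N$. □

Now let $S\subset\Gamma^*$ with $1\le\sharp S\le\sharp\Gamma^*/2$. By Lemma 4.2,

$$\sharp S-\sharp W\le2\,\partial(S\setminus W)\le2\,\partial S+2N\sharp W.$$

Since $\partial S\ge1$, it follows that $\sharp S\le(2+(2N+1)\sharp W)\,\partial S$. Apply (2.5) and Lemma 4.1, and then let $\gamma$ tend to $0$. We obtain

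$$\limsup_{N\to\infty}\frac1N\log\tau_N\le2h(\kappa).\tag{4.1}$$

## 5. A counter inside the cube

To match (4.1), we build a trap whose volume and depth are both about $e^{h(\kappa)N}$. The walk in the trap will run a counter forwards and backwards, and will be able to leave only when the counter is in its initial position. We first describe the counter by jumps of tokens subject to linear equations. We then enforce all these equations with $d$ inequalities.

Fix $\kappa'\in\,]0,\kappa[$. We think of coordinates as *sites* and of ones as *tokens*. Given disjoint *blocks* of sites $I_1,\dots,I_d$ and integers $t_j$, let $\Omega$ be the set of configurations $z$ on their union such that $z(I_j)=t_j$ for all $j$. Two configurations are *adjacent* if they differ by the jump of one token to an empty site of the same block.

**Lemma 5.1.** *There are blocks of sizes $N/d+o(N)$ that leave at least $\sqrt N/2$ coordinates uncovered, integers $t_j=\kappa'N/d+o(N)$, and sets $\mathcal A_0\subset\mathcal A\subset\Omega$ with the following properties.*

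(i) *Some connected component $\mathcal C$ of $\mathcal A$ meets $\mathcal A_0$ and contains a point whose distance in $\mathcal C$ to $\mathcal A_0$ is at least an integer $L=e^{(h(\kappa')+o(1))N}$.*

(ii) *There is a system of linear equations with integer coefficients, in $z$ and $(\log N)^{O(1)}$ auxiliary binary variables, such that $z\in\Omega$ extends to a solution if and only if $z\in\mathcal A$. In every such solution, a certain auxiliary variable $\omega_0$ equals $\mathbf 1\{z\in\mathcal A_0\}$. Each equation involves sites of at most one block.*

*Proof.* Put

$$\ell=\lfloor\log N\rfloor,\quad\nu=\lfloor\kappa'\ell\rfloor,\quad Q=\binom\ell\nu,\quad K=d\Big\lfloor\frac{N-\sqrt N}{d\ell}\Big\rfloor,\quad L=Q^K.$$

By Stirling's formula, $L$ has the stated size.

*Step 1: a reversible counter.* The counter has $K$ digits in $[[0,Q-1]]$. Its states are $\mathsf s_g$ and $\mathsf f_g$ for $g\in[[0,K]]$, with $\mathsf s_0=\mathsf f_0$. For each $g\in[[1,K]]$, the following rules act on the state and on the $g$th digit:

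$$(\mathsf s_g,0)\to(\mathsf s_{g-1},0),\qquad(\mathsf f_{g-1},a)\to(\mathsf s_{g-1},a+1)\ \ (a<Q-1),\qquad(\mathsf f_{g-1},Q-1)\to(\mathsf f_g,0).$$

Every position of the counter has at most one successor and at most one predecessor. Positions with state $\mathsf s_K$ have no predecessor, and those with state $\mathsf f_K$ have no successor.

Start in state $\mathsf s_g$ with the first $g$ digits equal to zero. By induction, the counter reaches $\mathsf f_g$ with the same digits after $n_g$ steps, where $n_0=0$ and $n_g=Qn_{g-1}+Q+1$. Call *initial* the position with state $\mathsf s_K$ and all digits zero. The positions reachable from it, forwards or backwards, form a path of length $n_K\ge L$. The state $\mathsf s_K$ occurs only at the start of this path.

*Step 2: tokens.* Give each block $K/d$ cells of $\ell$ consecutive sites, and $\nu$ spare sites. All these sites form the *tape*. The values of the $g$th digit are represented by the $\nu$-subsets of the $g$th cell, in lexicographic order. The spare sites are left empty.

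Define a graph $G$ as follows. Start with the states as vertices. For each rule, join its two states by a path of $2\nu$ edges through new vertices. The first $\nu$ edges are labelled with jumps that carry the tokens of the old value, one by one, to the spare sites of their block. The last $\nu$ edges are labelled with jumps that carry them to the sites of the new value. An edge crossed backwards has the reverse label.

Let $\mathcal M$ be the graph on pairs (vertex of $G$, tape configuration) in which a move crosses an edge of $G$ and performs its label, provided that this jump is possible. A cell that represents a digit holds exactly $\nu$ tokens. So, from a position of the counter, the path of a rule can be completed in a given direction exactly when the rule applies in that direction. Consequently, the component of the initial vertex of $\mathcal M$ contains a vertex at distance at least $L$ from it, and no other vertex with first entry $\mathsf s_K$.

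*Step 3: memory.* Define

$$\sigma(z)=\sum_{i\text{ in the tape}}(i,i^2)\,z_i\in[[0,N^3]]^2.$$

A jump from $i$ to $i'$ changes $\sigma$ by $(i'-i,i'^2-i^2)$. This increment is nonzero and determines $(i,i')$.

A *record* is a pair $(q,s)$, where $q$ is a vertex of $G$ and $s\in[[0,N^3]]^2$. A vertex of $G$ is specified by a rule and a place on its path, so a record can be written with $O(\log N)$ bits. The *memory* consists of two registers. Each has room for two records and a flag, and is *locked* when its flag is $1$. Every bit of the memory is stored as the position of one token in a pair of new sites of $I_1$.

This completes the blocks. Let $t_j=\nu K/d$, increased by the number of pairs when $j=1$. The sizes are as stated. Let $\mathcal A$ be the set of $z\in\Omega$ such that:

1. each pair holds exactly one token;
2. at least one register is locked, and each locked register holds two identical copies of a record;
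3. if both are locked, with records $(q,s)$ and $(q',s')$, then $qq'$ is an edge of $G$ and $s'-s$ is the increment of its label;
4. some locked register holds a record of the form $(q,\sigma(z))$.

By condition 3, the register in condition 4 is unique. Call it *current*, and let $\pi(z)$ be the vertex of $\mathcal M$ formed by this $q$ and the tape. Let $\mathcal A_0$ be the set of $z\in\mathcal A$ for which $q=\mathsf s_K$.

By condition 1, two adjacent points of $\mathcal A$ differ either in one bit of the memory or by a jump on the tape.

- If the bit is not a flag, it lies in an unlocked register, by condition 2. So $\pi$ is unchanged.
- If it is a flag, one of the two points has a single locked register. That register is current for both points, so $\pi$ is unchanged.
- A jump on the tape changes $\sigma$. Both registers are then locked, and they exchange roles. By condition 3, the jump is the label of the corresponding edge, so $\pi$ makes a move of $\mathcal M$.

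Conversely, any move of $\mathcal M$ from $\pi(z)$ can be carried out inside $\mathcal A$. Unlock the register that is not current, write two copies of the new record in it, lock it, and perform the jump. Thus (i) holds, with $\mathcal C$ the component of any point that $\pi$ sends to the initial vertex.

*Step 4: equations.* Introduce auxiliary variables for copies of the memory sites, and for the binary digits of the contribution of each block to $\sigma(z)$. These $O(\log N)$ variables are determined by linear equations, each involving one block.

From them, conditions 1–4 and the condition $q=\mathsf s_K$ can be checked in time polynomial in $\log N$. Indeed, this requires only arithmetic on integers of $O(\log N)$ bits and the computation of a subset of $[[1,\ell]]$ from its lexicographic rank. So the indicators of $\mathcal A$ and $\mathcal A_0$ are the outputs of a circuit with $(\log N)^{O(1)}$ NAND gates.

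For binary variables, $p''=\mathrm{NAND}(p,p')$ holds if and only if $p+p'+2p''=2+p'''$ for some binary $p'''$. Write one such equation for each gate. Require the first output to be $1$, and call the second $\omega_0$. This proves (ii). □

We now define the constraints. Among the coordinates outside the blocks, choose an *exit bit* $\xi_1$ and *switches* $\xi_2,\dots,\xi_d$. Call the remaining ones auxiliary. They include the variables of Lemma 5.1 (ii) and one more variable $\omega_1$. For $x\in\mathcal S$, let $z(x)$ be its restriction to the blocks.

Write the equations of the lemma as $E_1(x)=\dots=E_n(x)=0$, with $E_k$ affine and integer valued. Add the equation

$$E_0(x):=\xi_1+\omega_1-\omega_0=0.$$

Since $d\ge3$, we can choose for each $k$ two distinct indices $l_k,l_k'\in[[1,d]]$ such that $E_k$ involves no site of $I_{l_k}\cup I_{l_k'}$. Take $l_0=1$ and $l_0'=3$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbf R^d$, and put

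$$\varphi(x)=\sum_{k=0}^n\theta_kE_k(x)\,(\mathbf e_{l_k}-\mathbf e_{l_k'}).$$

Here the $\theta_k>0$ are linearly independent over $\mathbf Q$, and so small that $|\varphi_j|<1/N$ on $\mathcal S$ for all $j$. The map $\varphi$ has three properties.

(P1) $\varphi_1+\dots+\varphi_d=0$.

(P2) $\varphi_j$ depends neither on the sites of $I_j$ nor on the switches, and $\varphi_2$ does not depend on $\xi_1$.

(P3) $\varphi(x)=0$ if and only if $E_k(x)=0$ for all $k$.

Let $w=1+1/N$ and $\mathbf v_j=-w\mathbf e_j+\sum_{l\ne j}\mathbf e_l$. Define

$$u(x)=w\mathbf e_1+\sum_{j=1}^d\big(x(I_j)-t_j\big)\mathbf v_j+w\sum_{j=2}^d\xi_j(\mathbf e_j-\mathbf e_1)+\xi_1(5\mathbf e_2-w\mathbf e_1),$$

and

$$H_j=\{x:u_j(x)+\varphi_j(x)\ge0\},\qquad j\in[[1,d]].$$

The entries of $u$ are multiples of $1/N$. Therefore

$$x\in\Gamma\iff\text{for each }j,\text{ either }u_j(x)>0,\text{ or }u_j(x)=0\text{ and }\varphi_j(x)\ge0.\tag{5.1}$$

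Let us check (B). Uniformly in $x$, the Hamming distance from $x$ to the indicator of $I_j$ is

$$\sharp I_j-x(I_j)+\sum_{l\ne j}x(I_l)+o(N)=u_j(x)+\frac{1+(d-2)\kappa'}d\,N+o(N).$$

Since $\kappa'<\kappa$, the last fraction is smaller than $\rho$. Hence $H_j$ contains all points at distance at least $\rho N$ from this indicator. These points form a ball of radius $\lfloor\varepsilon N\rfloor$.

Let $x^0$ be a point with $z(x^0)\in\mathcal C\cap\mathcal A_0$, $\xi_1=\dots=\xi_d=0$ and $\varphi(x^0)=0$. It has $\omega_0=\omega_1=1$ and lies in $\Gamma$. The *trap* $\mathcal T$ is the set of points that can be reached from $x^0$ in $\Gamma$ without flipping $\xi_1$.

**Lemma 5.2.** (i) *We have $\sharp\mathcal T\le e^{(h(\kappa')+o(1))N}$.*

(ii) *Some point of $\mathcal T$ is at distance at least $L$, in the graph $\Gamma$, from $\Gamma\setminus\mathcal T$.*

(iii) *The trap is contained in $\Gamma^*$.*

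*Proof of (i).* A point with $\xi_1=0$ has *phase* $1$ if all switches are off, and phase $j\ge2$ if only $\xi_j$ is on. A point of phase $j$ is *low* if $z(x)\in\Omega$. It is *high* if it is obtained from a low point by adding a token to $I_j$. We have

$$u=w\mathbf e_j\ \text{ at low points},\qquad u=\sum_{l\ne j}\mathbf e_l\ \text{ at high points}.$$

Consider a low point of phase $j$. Adding a token to $I_l$, $l\ne j$, makes $u_l$ negative. Removing a token from any block $I_l$ makes the entries with index outside $\{j,l\}$ negative, and there is such an index because $d\ge3$. Turning on a switch or the exit bit makes $u_1$ negative unless $j=1$.

Consider a high point of phase $j$. Adding a token anywhere, or flipping any $\xi_l$, lowers some entry by $w>1$ and makes it negative. Removing a token from $I_l$, $l\ne j$, makes $u_j$ negative.

Apart from flips of auxiliary variables, the only steps in $\mathcal T$ are therefore changes of phase between low points, and steps between a low and a high point of the same phase. All points of $\mathcal T$ are thus low or high, and $\sharp\mathcal T\le e^{o(N)}\sharp\Omega$. This gives (i).

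*Proof of (ii).* Consider an edge of $\Gamma$ between a low point $x$ and a high point of phase $j$. By (5.1), we have $\varphi_l(x)\ge0$ for $l\ne j$. We also have $\varphi_j\ge0$ at the high point, and hence at $x$, by (P2). Now (P1) forces $\varphi(x)=0$, and (P3) gives $z(x)\in\mathcal A$.

Along a path in $\mathcal T$, two successive low points have equal or adjacent configurations $z$. If these configurations differ, both points are endpoints of edges of the kind just considered, so both configurations are in $\mathcal A$. Hence all low points of $\mathcal T$ have $z\in\mathcal C$. Moreover, a path in $\mathcal T$ between two of them is at least as long as the distance between their configurations in $\mathcal C$.

Next we show that every point of $\mathcal C$ occurs. Let $x\in\mathcal T$ be low with $\varphi(x)=0$. Let $z'\in\mathcal A$ be obtained from $z(x)$ by a jump in $I_j$, and choose auxiliary values that solve all the equations with $z'$ and $\xi_1=0$. Go to phase $j$, which does not change $\varphi$, and add a token at the target of the jump.

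The resulting high point lies in $\Gamma$ exactly when its auxiliary variables satisfy $\varphi_j\ge0$. This is a single constraint on the cube of auxiliary variables, so it defines a connected set. By (P2), this set contains both the old and the new values. Pass from the former to the latter, and remove the token at the source of the jump. We arrive at a low point with configuration $z'$ and $\varphi=0$.

Finally, an edge from $\mathcal T$ to $\Gamma\setminus\mathcal T$ turns on $\xi_1$ at a low point of phase $1$. Before the flip we have $\varphi_2\ge0$, and this remains true afterwards, by (P2). After the flip $u=5\mathbf e_2$, so $\varphi_l\ge0$ for $l\ne2$. Thus $\varphi=0$ after the flip. The equation $E_0=0$ then gives $\omega_0=1$, so $z\in\mathcal A_0$. Lemma 5.1 (i) now yields (ii).

*Proof of (iii).* From $x^0$, set $\omega_1$ to $0$. Then $\varphi=\theta_0(\mathbf e_3-\mathbf e_1)$ and $u=w\mathbf e_1$, so we stay in $\Gamma$. Turn on $\xi_1$, which gives $\varphi=0$ and $u=5\mathbf e_2$. Add two tokens to $I_2$. Both steps are allowed, and all entries of $u$ are now at least $2$.

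From such a point we may add one token to each block in turn. The entries of $u$ stay at least $2-w>0$, and at the end of the round each has increased by $d-1-w\ge0$. Repeat this until every block holds $N/(2d)+o(N)$ tokens. Since all entries are still at least $2$, any jump within a block can be made by adding a token and then removing one. The component of $x^0$ therefore has at least $2^{N-o(N)}$ points. By (2.8), it is $\Gamma^*$. □

*End of the proof of Theorem 1.1.* We work with the chain on $\Gamma^*$. Let $f(x)$ be the graph distance from $x$ to $\Gamma^*\setminus\mathcal T$. This function vanishes outside $\mathcal T$ and changes by at most one along an edge, so $D(f)\le N\sharp\mathcal T$. By Lemma 5.2 it takes every value in $[[0,L]]$, so $\|f\|^2\ge L^3/3$. Its support has measure at most $1/2$, so $\mathrm{Var}(f)\ge\eta(f^2)/2$. Consequently,

$$\lambda(\Gamma^*)\le\frac{2D(f)}{N\|f\|^2}\le\frac{6\,\sharp\mathcal T}{L^3}\le e^{-(2h(\kappa')+o(1))N}.$$

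Letting $\kappa'$ increase to $\kappa$, we get $\liminf N^{-1}\log\tau_N\ge2h(\kappa)$. Together with (4.1), this proves (1.1). □
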